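# Robust Depth Efficiency of Tensor Train Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Trains (TTs) are recurrent networks with multiplicative gates, and almost every TT is known to need an exponentially large shallow network for its exact representation. This says nothing about a fixed approximation error. In this paper we determine how much of the separation survives approximation by sum-product networks of any fixed depth with unrestricted weights. For almost every TT with shared weights, the size needed at depth $\Delta$ on $D$ inputs is $\exp(\Theta(D^{1/\Delta}))$, for every relative error below one. Wide Gaussian TTs obey the same lower bound. Narrow TTs with independent Gaussian weights remain exponentially hard at depth one. At greater depth, however, their approximation size falls to $\exp(D^{\exp(-\Theta(\Delta))})$, while their exact size stays at $\exp(\Theta(D^{1/\Delta}))$.

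## 1 Introduction

*Tensor decompositions* give one of the few settings in which depth provably helps for typical weights. The *Canonical Polyadic Decomposition* (CPD) corresponds to a shallow network, the hierarchical Tucker decomposition to a deep convolutional network [7], and the *Tensor Train* (TT, [15]) to a recurrent network [11]. Cohen, Sharir and Shashua [7] proved that, outside a null set of weights, the convolutional model has exponential CPD rank. Khrulkov, Novikov and Oseledets [11] proved the same for TTs. This property is known as complete depth efficiency.

These proofs show that a determinant does not vanish. They exclude exact representation and arbitrarily accurate approximation, but they do not quantify the error. They leave open whether a small shallow network can reproduce a typical deep one to within one percent.

In contrast, the well-known separations that hold at a fixed error concern specially constructed targets [1, 8, 13, 21]. They do not describe a network with generic weights.

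In this paper we answer the question for TTs. We allow the competitor to be any *Sum-Product Network* (SPN) of bounded depth, which includes the CPD as the case of depth one. Against the CPD, generic TTs remain exponentially hard at a fixed error, with or without weight sharing. Against deeper competitors the answer depends on the weights. The exact lower bound survives when they are shared, or when the network is wide and Gaussian. It fails for narrow networks with independent Gaussian weights.

Section 2 introduces the models and Section 3 states the results. Section 4 reviews earlier work and Section 5 concludes. Notation is collected in Appendix A and all proofs are in Appendix B.

## 2 Background

Let the inputs $x_1,\dots,x_D$ be i.i.d., and let $\varphi$ be a vector of $M$ features that are orthonormal under their law. We identify a tensor $T\in(\mathbb R^M)^{\otimes D}$ with a multilinear form. It defines the model
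$$f_T(x)=T(\varphi(x_1),\dots,\varphi(x_D)).$$
The $L^2$ distance between two models equals the Frobenius distance between their tensors. For nonzero tensors we write
$$\cos(T,F)=\frac{|\langle T,F\rangle|}{\|T\|\,\|F\|}.$$
If $\|T-F\|\le\varepsilon\|T\|$ with $\varepsilon<1$, then $\cos^2(T,F)\ge1-\varepsilon^2$. Throughout, $D,M,R\ge2$, and we call the indices $1,\dots,D$ *sites*.

### 2.1 Tensor Trains

**Definition 2.1 (TT [15]).** A *core* is a linear map $A:\mathbb R^M\to\mathbb R^{R\times R}$. Given cores $A_1,\dots,A_D$ and fixed nonzero vectors $a,b\in\mathbb R^R$, the associated TT is
$$T(v_1,\dots,v_D)=a^{\mathsf T}A_1(v_1)\cdots A_D(v_D)\,b.$$
The cores are *shared* if they are all equal. They are *Gaussian* if all their entries are i.i.d. centered normal variables.

The rank $R$ is the width of the hidden state. For an interval $I$ of sites, $A_I(v)$ denotes the ordered product of the matrices $A_d(v_d)$ with $d\in I$.

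**Definition 2.2 (Injectivity [16]).** An interval $I$ is *injective* if the values of $A_I$ span all $R\times R$ matrices. A single core is injective if sharing it makes some interval injective.

Almost every core is injective (Appendix B.3). The condition excludes, for instance, diagonal cores, whose TT has CPD rank at most $R$.

### 2.2 Sum-Product Networks

**Definition 2.3 (SPN [13, 17]).** An SPN is an acyclic circuit in which every gate computes a tensor on a nonempty set of sites, called its *scope*.

- A leaf computes a linear form on one site.
- A sum gate computes a linear combination of children with the same scope.
- A product gate computes the tensor product of children with disjoint scopes.

The *size* is the number of product gates. The *depth* is the largest number of product gates on a path. We write $S_\Delta(T,\varepsilon)$ for the least size of an SPN of depth at most $\Delta$ whose output $F$ satisfies $\|T-F\|\le\varepsilon\|T\|$.

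Weights may have any sign and magnitude, and different gates may split the sites differently. An SPN of depth one and size $s$ is a CPD with $s$ terms.

Our lower bounds also cover leaves that are arbitrary square-integrable functions of one input. Projecting each leaf onto the span of the features preserves the inner product with $f_T$ and does not increase the norm.

Every TT satisfies
$$S_\Delta(T,0)\le D\,R^{t+1},\qquad t=\lceil D^{1/\Delta}\rceil. \tag{1}$$
To see this, split the sites recursively into at most $t$ intervals, using $\Delta$ levels. Fewer than $D$ intervals $I$ are split, and each of the $R^2$ entries of $A_I$ costs at most $R^{t-1}$ product gates.

## 3 Depth Efficiency at a Fixed Error

We begin with shared cores, as in a standard recurrent network. Here the exponent in (1) has the right order even for very coarse approximation.

**Theorem 3.1 (Shared cores).** *Let $T$ have a shared injective core. There are $c>0$ and $D_0$, depending only on that core, such that for all $D\ge D_0$ and $\Delta\ge1$, every nonzero output $F$ of an SPN of size $s$ and depth at most $\Delta$ satisfies*
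$$\cos^2(T,F)\le s\,\exp(-cD^{1/\Delta}).$$
*Hence $\log S_\Delta(T,\varepsilon)=\Theta(D^{1/\Delta})$ for every fixed $\Delta$ and $\varepsilon\in[0,1)$.*

*Proof.* See Appendix B.4. ∎

For wide Gaussian networks we obtain explicit constants.

**Theorem 3.2 (Wide Gaussian cores).** *Let $T$ have Gaussian cores with $R\ge4$. For $\delta\in(0,1)$ put $\Gamma=(5/\delta)^9e^{6DM/R}$. Each of the following holds with probability at least $1-\delta$.*

1. *Every nonzero $F$ of CPD rank at most $s$ satisfies $\cos^4(T,F)\le\Gamma s\,M^{-\lfloor D/2\rfloor}$.*
2. *For every $\Delta$, every nonzero output $F$ of an SPN of size $s$ and depth at most $\Delta$ satisfies $\cos^4(T,F)\le\Gamma s\exp(-D^{1/\Delta}/384)$.*

*Proof.* See Appendix B.5. ∎

For even $D$, the exact rank bound of [11] is $\min(M,R)^{D/2}$. When $R\ge DM$, the first statement recovers this bound up to a constant factor at every fixed error below one.

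### 3.1 Narrow Networks with Independent Cores

We now fix the width and draw the cores independently. The separation from the CPD persists.

**Theorem 3.3 (Independent cores at depth one).** *Fix $M$, $R$ and a distribution on cores that has a density. Let the cores of $T$ be i.i.d. from it. There is $c>0$ such that for all large $D$, with probability at least $1-e^{-cD}$, every nonzero $F$ of CPD rank at most $s$ satisfies*
$$\cos^2(T,F)\le s\,e^{-cD}.$$

*Proof.* See Appendix B.6. ∎

At greater depth, exact and approximate representation have different costs.

**Theorem 3.4 (Independent cores at greater depth).** *Fix $M$ and $R$, and let $T$ have Gaussian cores. There are $\theta_1,\theta_2\in(0,1)$, depending only on $M$ and $R$, with the following property. For every fixed $\Delta\ge2$ and $\varepsilon\in(0,1)$ there are $c,C>0$ such that, with probability tending to one as $D\to\infty$,*
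$$cD^{\theta_1^{\Delta}}\le\log S_\Delta(T,\varepsilon)\le CD^{\theta_2^{\Delta-1}},$$
*whereas*
$$cD^{1/\Delta}\le\log S_\Delta(T,0)\le CD^{1/\Delta}.$$
*The upper bound for approximation holds even with $\varepsilon=1/D$.*

*Proof.* See Appendices B.6 and B.7. ∎

For large $\Delta$ we have $\theta_2^{\Delta-1}<1/\Delta$, so the exact bound gives the wrong exponent for approximation. The cause is that a long sequence of independent cores contains rare cores that nearly erase the hidden state. An SPN can split the sequence cheaply at those sites.

### 3.2 Consequences for Model Compression

The constant in Theorem 3.1 does not depend on $\Delta$. The theorem therefore also determines how shallow a compact replacement for a recurrent model can be.

**Corollary 3.5 (Depth at polynomial size).** *Fix a shared injective core and $\varepsilon\in[0,1)$. SPNs of size polynomial in $D$ with relative error $\varepsilon$ need depth at least $(1-o(1))\log D/\log\log D$. Depth $\lceil\log D/\log\log D\rceil$ suffices.*

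*Proof.* By Theorem 3.1, polynomial size forces $D^{1/\Delta}=O(\log D)$. The converse follows from (1). ∎

## 4 Related Work

The closest results are the generic rank bounds of Cohen, Sharir and Shashua [7] and of Khrulkov, Novikov and Oseledets [11]. For the recurrent model, our theorems quantify the error and replace the CPD by arbitrary SPNs of bounded depth.

In algebraic complexity our SPNs are called set-multilinear circuits. Nisan and Wigderson [14] used matrix rank and random restrictions to prove an exact lower bound $\exp(\Omega(D^{1/\Delta}))$ for iterated matrix multiplication. Stronger exact bounds for formulas appear in [6, 20]. Lemmas B.1 and B.2 are versions of arguments from this literature, including the random bipartitions of Raz [19]. The exact bound in Theorem 3.4 is of the same kind, and we include it for comparison.

Aaronson [1] proved approximate formula lower bounds for states built from codes. Martens and Medabalimi [13] proved depth separations for SPNs, including approximate ones for particular functions. A rank argument tolerates error when the singular values of the reshaped target are close to equal. A generic TT offers no such guarantee. Our main step is to split it, by operators acting on single sites, into pieces whose singular values are exactly equal.

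This step borrows two ideas from quantum information. One is local filtering to a maximally entangled pair [2]. The other is that an entangled tensor can be restricted to an entangled pair of sites [9, 18], and Lemma B.5 is a form of that fact.

Wide random TTs are known to be nearly Gaussian [12, 22]. Theorem 3.2 needs this property for fourth moments, with an explicit error. We derive it by the expansion over pairings that is standard for random tensor networks [10]. Related moment bounds are used for sketching in [4].

## 5 Conclusion

We proved that the depth efficiency of generic TTs over the CPD holds at every fixed error below one. Against SPNs of greater depth, we found the order of the optimal exponent for shared cores, and found it up to a factor $\log R$ for wide Gaussian cores. For narrow independent Gaussian cores we showed that approximation is far cheaper than exact representation once the depth is large enough.

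Our values of $\theta_1$ and $\theta_2$ do not match. For $\Delta\ge2$ we also leave open how the exponent changes as the width grows from a constant to order $MD^{1-1/\Delta}$, where Theorem 3.2 takes over.

## A Notation

We extend all tensors and cores to complex arguments and use the Hermitian inner product. The norm $\|\cdot\|$ is the Frobenius norm for tensors and the operator norm for operators. Schatten norms are written $\|\cdot\|_p$.

We regard $A_I$ both as a matrix-valued multilinear map and as an $R\times R$ matrix whose entries are tensors on $I$. Juxtaposition of intervals, as in $IJ$, means that they are consecutive.

A *product operator* is a tensor product of linear maps on single sites. Fixing an argument $v_d$, or substituting $v_d=U\xi$, is the action of a linear map on site $d$. A tensor *factors over* a partition of the sites if it is a tensor product of tensors on the parts. Product operators preserve this property.

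For a set of sites $Q=\{d_1<d_2<\cdots\}$, the $j$th *link* is the pair $\{d_j,d_{j+1}\}$. Given a partition, we view a link as an edge between the parts that contain its two sites. A set of links is a *forest* for the partition if these edges contain no loop, repeated edge or cycle.

## B Proofs

### B.1 Structure of Sum-Product Networks

**Lemma B.1 (Decomposition).** *Let $F$ be the output of an SPN of size $s$ and depth at most $\Delta$. Let $w_0,\dots,w_\Delta>1$, and let $X$ be a set of at least $w_0$ sites. Then $F$ is a sum of at most $s$ tensors, each of which has the following property for some $j\in\{1,\dots,\Delta\}$. It factors over a partition in which more than $w_{j-1}/w_j$ parts $B$ satisfy $1\le|B\cap X|<w_j$.*

*In particular, for any $Q$ with $|Q|\ge2$, the decomposition can be chosen so that each partition has a forest of at least $\frac12(|Q|/2)^{1/\Delta}$ links.*

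*Proof.* The *weight* of a gate is the number of sites of $X$ in its scope. Call a product gate *splitting* if, for some $j$, its weight is at least $w_{j-1}$ and all its children have weight below $w_j$.

We claim that, for $1\le j\le\Delta+1$, a gate of depth at most $\Delta+1-j$ and weight at least $w_{j-1}$ can be written as $\sum_g g\otimes G_g$. Here $g$ ranges over splitting gates and $G_g$ is a tensor on the rest of the scope.

We use induction along the circuit. A leaf never meets the hypothesis. For a sum gate, apply the claim to its children and collect terms. A product gate has $j\le\Delta$. It is either splitting or has a child that meets the hypothesis with $j+1$. In the second case, multiply that child's expression by the other children.

Apply the claim to the output with $j=1$. The term $g\otimes G_g$ factors over the scopes of the children of $g$ and the remaining sites. More than $w_{j-1}/w_j$ of these children have positive weight, where $j$ is the index for which $g$ is splitting.

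For the last assertion, take $X=Q$, $t=(|Q|/2)^{1/\Delta}$ and $w_j=2t^{\Delta-j}$. More than $t$ parts meet $Q$, and the links connect them. A spanning tree has at least $\lfloor t\rfloor\ge t/2$ links. ∎

Let $\mathcal M$ be a set of $k$ disjoint links. An *orientation* $\sigma$ declares one site of each link a row site and the other a column site. For a part $B$ of a partition $P$, let $\delta_B$ be its number of row sites minus its number of column sites. Define
$$\rho(P,\sigma)=\prod_{B\in P}2^{-|\delta_B|/2}.$$

**Lemma B.2 (Rank deficit).** *Let a tensor factor over $P$. Apply a product operator that maps each site covered by $\mathcal M$ to $\mathbb C^n$, where $n\ge2$, and every other site to $\mathbb C$. Reshaped according to $\sigma$, the result has rank at most $n^k\rho(P,\sigma)$. If $E$ is a forest for $P$ and $\sigma$ is uniformly random, then*
$$\mathbb E_\sigma\,\rho(P,\sigma)\le(3/4)^{|E\cap\mathcal M|}.$$

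*Proof.* Up to permutations, the matrix is a Kronecker product over the parts. A part containing $k_B$ covered sites contributes rank at most $n^{(k_B-|\delta_B|)/2}$. Since $\sum_Bk_B=2k$, the rank bound follows.

By repeatedly removing a leaf, order $E\cap\mathcal M$ as $e_1,e_2,\dots$ so that $e_i$ touches a part $B_i$ that no later $e_j$ touches. The parts $B_i$ are distinct. Fix the orientations of the other links, and reveal those of $e_1,e_2,\dots$ in order.

The value $\delta_{B_i}$ is determined at step $i$, and its two possible values differ by 2. The conditional mean of $2^{-|\delta_{B_i}|/2}$ is therefore at most $(1+\frac12)/2=3/4$. All other factors of $\rho$ are at most one. ∎

### B.2 From Filters to Correlation Bounds

Let $\beta\in\mathbb C^2\otimes\mathbb C^2$ be the tensor whose matrix is the identity.

**Definition B.3 (Filter).** Let $e$ be a pair of sites. A *filter* for $e$ consists of intervals $H\supseteq G\supseteq e$ and a product operator $K$ on $G$ with $\|K\|\le1$. The operator maps the two sites of $e$ to $\mathbb C^2$ and the other sites of $G$ to $\mathbb C$. Applied entrywise, it must satisfy
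$$KA_G=N\otimes\beta$$
for some scalar matrix $N$. We call $H$ the *window*. The filter has *yield* $p\in[0,1]$ if, with $K$ acting as the identity on $H\setminus G$,
$$\|K(u^{\mathsf T}A_Hu')\|^2\ge p\,\|u^{\mathsf T}A_Hu'\|^2\qquad\text{for all }u,u'\in\mathbb C^R.$$

**Proposition B.4.** *Let $T\ne0$. Suppose that every link $e$ of $Q$ has a filter with window length at most $h$ and yield $p_e>0$. Let $F=\sum_iF_i\ne0$, where $F_i$ factors over a partition with forest $E_i$. Then*
$$\cos^2(T,F)\le\sum_i\exp\Big(-c_h\sum_{e\in E_i}p_e\Big),\qquad c_h=\frac{2^{-4h}}{16h}.$$
*If $F=T$, the same bound holds with every $p_e$ replaced by one.*

*Proof.* Fix a set $\mathcal S$ of links whose windows are disjoint.

*Step 1: a resolution of the identity.* Consider the operator $K$ of a link in $\mathcal S$. Since $K$ is a product operator, $K^*K$ has an orthonormal eigenbasis of rank-one tensors $u_m$, with eigenvalues $\lambda_m\in[0,1]$. Thus
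$$K^*K+\sum_m(1-\lambda_m)u_mu_m^*=I.$$

An *outcome* $\omega$ chooses, for each link in $\mathcal S$, either $K$ or one of the functionals $\sqrt{1-\lambda_m}\,u_m^*$. In the first case we say that the link *succeeds*. At every site outside the intervals $G$ of these links, the outcome chooses a coordinate functional.

The tensor product of all choices is a product operator $K_\omega$, and $\sum_\omega K_\omega^*K_\omega=I$. Hence
$$\nu(\omega)=\|K_\omega T\|^2/\|T\|^2$$
is a probability distribution. Let $\mathcal M_\omega$ be the set of successful links.

*Step 2: correlation within an outcome.* By Definition B.3, $K_\omega T$ is a scalar multiple of $\beta^{\otimes k}$, where $k=|\mathcal M_\omega|$. Under every orientation it is a multiple of the $2^k\times2^k$ identity matrix. By Lemma B.2 and subadditivity of rank, some orientation gives $K_\omega F$ rank at most $2^kr_\omega$, where
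$$r_\omega=\sum_i(3/4)^{|E_i\cap\mathcal M_\omega|}.$$
Every square matrix $Y$ satisfies $|\operatorname{tr}Y|\le\sqrt{\operatorname{rank}Y}\,\|Y\|_2$. Therefore
$$|\langle K_\omega T,K_\omega F\rangle|\le\sqrt{r_\omega}\,\|K_\omega T\|\,\|K_\omega F\|.$$
Summing over $\omega$ and applying Cauchy–Schwarz gives $\cos^2(T,F)\le\mathbb E_\nu r_\omega$.

*Step 3: probability of success.* Let $e\in\mathcal S$ have window $H$, and condition on all choices outside $H$. Applying those choices to $T$ leaves a tensor $u^{\mathsf T}A_Hu'$ together with copies of $\beta$. The conditional probability that $e$ succeeds is
$$\frac{\|K(u^{\mathsf T}A_Hu')\|^2}{\|u^{\mathsf T}A_Hu'\|^2}\ge p_e.$$
The conditioning determines the success of every other link. Removing links one at a time, we obtain
$$\cos^2(T,F)\le\sum_i\prod_{e\in E_i\cap\mathcal S}(1-p_e/4). \tag{2}$$

Step 3 also shows that some outcome with $\nu(\omega)>0$ has $\mathcal M_\omega=\mathcal S$. If $F=T$, then $K_\omega F$ has full rank for this outcome, so $r_\omega\ge1$. This is (2) with every $p_e$ replaced by one.

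*Step 4: a random choice of $\mathcal S$.* Mark each link independently with probability $1/2$. Put a marked link in $\mathcal S$ if no other marked link has an index at distance less than $2h$ from its own. The windows of $\mathcal S$ are then disjoint.

Each link is selected with probability at least $2^{-4h}$. Links whose indices are congruent modulo $4h$ are selected independently. In each $E_i$, keep only the residue class of largest total yield, which carries at least a fraction $1/(4h)$ of the total. Averaging (2) proves the proposition. ∎

### B.3 Existence of Filters

We first check that injectivity is generic. Let $\Lambda=\operatorname{diag}(1,\dots,R)$, let $\mathbf 1$ be the all-ones vector, and define
$$A^\star(v)=v_1\Lambda+v_2\mathbf 1\mathbf 1^{\mathsf T},$$
where $v_1,v_2$ are the first two coordinates of $v$. For $0\le i,j<R$, the product
$$\Lambda^i\,\mathbf 1\mathbf 1^{\mathsf T}\,\Lambda^{2R-2-i-j}\,\mathbf 1\mathbf 1^{\mathsf T}\,\Lambda^j$$
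has $2R$ factors and is a positive multiple of $(\Lambda^i\mathbf 1)(\Lambda^j\mathbf 1)^{\mathsf T}$. These matrices span all $R\times R$ matrices, by the Vandermonde determinant. A nonvanishing minor certifies this, so intervals of length $2R$ are injective for almost all cores, whether shared or not.

**Lemma B.5.** *Suppose that the values of a complex multilinear map $\Phi$ span a space of dimension at least two. Then all arguments but one can be fixed so that the remaining linear map has rank at least two.*

*Proof.* Suppose not, and choose tuples $v,v'$ with $\Phi(v)$ and $\Phi(v')$ linearly independent. For each $j$, the value $\Phi(z_1,\dots,z_j,v_{j+1},\dots)$ is a nonzero polynomial map of the tuple $z$. The same holds for $v'$. Choose $z$ so that none of these finitely many values vanishes.

Consecutive values differ in one argument, so they are proportional. Both $\Phi(v)$ and $\Phi(v')$ are then proportional to $\Phi(z)$, a contradiction. ∎

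The next lemma shows that suitable complex inputs erase the hidden state exactly.

**Lemma B.6 (Rank-one products).** *If $I$ is a union of $2^{R-1}-1$ consecutive injective intervals, then $A_I$ takes a value of rank one.*

*Proof.* We show for $0\le j\le R-1$ that a union of $2^j-1$ such intervals admits a nonzero value of rank at most $R-j$. For $j=0$ the empty product is the identity.

For the induction step, put $r=R-j\ge2$ and write the larger interval as $I_1JI_2$ with $J$ injective. Choose nonzero values $Y_1$ of $A_{I_1}$ and $Y_2$ of $A_{I_2}$, both of rank at most $r$. The values of $\Phi(v)=Y_1A_J(v)Y_2$ span the nonzero space $Y_1\mathbb C^{R\times R}Y_2$.

If $Y_1$ or $Y_2$ has rank below $r$, any nonzero value of $\Phi$ will do. Otherwise that space is isomorphic to $\mathbb C^{r\times r}$ by a map that preserves rank. Lemma B.5 gives a two-dimensional subspace consisting of values of $\Phi$. The determinant is a homogeneous polynomial of positive degree, so it has a nontrivial complex zero on this subspace. That zero is a nonzero value of rank below $r$. ∎

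**Lemma B.7.** *Let $H=I\,C\,J\,C'I'$ with $I$ and $I'$ injective. Suppose that $A_C$ and $A_{C'}$ take rank-one values $yz^{\mathsf T}$ and $y'z'^{\mathsf T}$. Suppose also that fixing all arguments of $z^{\mathsf T}A_Jy'$ outside a pair $e\subseteq J$ can leave a bilinear form of rank at least two. Then $e$ has a filter with window $H$ and positive yield.*

*Proof.* Put $G=CJC'$ and fix the arguments on $G\setminus e$ as in the hypothesis. Linear substitutions at the two sites of $e$ turn the bilinear form into $\beta$. After rescaling, these maps form a product operator $K$ with $\|K\|\le1$ and $KA_G=N\otimes\beta$, where $N$ is a nonzero multiple of $yz'^{\mathsf T}$.

For unit vectors $u,u'$, injectivity of $I$ and $I'$ gives
$$K(u^{\mathsf T}A_Hu')=(u^{\mathsf T}A_INA_{I'}u')\otimes\beta\ne0.$$
By compactness its norm is bounded below, while $\|u^{\mathsf T}A_Hu'\|$ is bounded above. ∎

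### B.4 Shared Cores

*Proof of Theorem 3.1.* Let $V_j$ be the span of the products of $j$ values of the core, and let $V_\ell$ contain all matrices. Then $V_{\ell+1}=V_1V_\ell\supseteq V_1V_{\ell-1}=V_\ell$. So all intervals of length at least $\ell$ are injective, and $T\ne0$ for $D\ge\ell$.

Lemma B.6 gives a rank-one product $yz^{\mathsf T}$. For an interval $J$ of length $2\ell$, consider the tensor $z^{\mathsf T}A_Jy$. Both halves of $J$ are injective, so its reshaping across the middle has rank $R\ge2$. It is therefore not a rank-one tensor, and its reshaping with some single site as the row index has rank at least two.

View the tensor as a multilinear map from the other arguments to the linear forms on that site. Lemma B.5 gives a second site and a restriction to a bilinear form of rank at least two. By Lemma B.7, this pair has a filter with some window length $h$ and yield $p>0$. Let $k$ be the distance between its two sites.

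Since the core is shared, the filter can be translated. Let $Q$ consist of the multiples of $k$ in $(h,D-h]$. For large $D$ we have $|Q|\ge\max(2,D/(2k))$, and every link has a filter of yield $p$. Lemma B.1 gives forests of at least $D^{1/\Delta}/(8k)$ links. Proposition B.4 now proves the inequality with $c=c_hp/(8k)$. The last assertion follows from $\cos^2(T,F)\ge1-\varepsilon^2$ and (1). ∎

### B.5 Wide Gaussian Cores

*Proof of Theorem 3.2.* Scaling does not change $\cos(T,F)$. We may therefore take the entries of the cores to have variance $1/R$, with $\|a\|=1$ and $\|b\|^2=R$.

*The norm of $T$.* By rotation invariance, each entry of $T$ is distributed as $g\prod_{d<D}(\chi_d/R)^{1/2}$. Here $g$ is standard normal, the $\chi_d$ are chi-squared with $R$ degrees of freedom, and all are independent. We have $\mathbb E|g|^{-1/2}<2$ and
$$\mathbb E(\chi_d/R)^{-1/4}\le\big(R/(R-2)\big)^{1/4}\le e^{1/R}.$$
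Convexity of $x\mapsto x^{-1/4}$ gives $\mathbb E(\|T\|^2/M^D)^{-1/4}\le2e^{D/R}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$M^{2D}/\|T\|^4\le(4/\delta)^8e^{8D/R}. \tag{3}$$

*Fourth moments.* Let $\pi=(\pi_1,\dots,\pi_D)$ range over sequences of pairings of $\{1,2,3,4\}$. Let $\operatorname{ch}(\pi)$ count the $d$ with $\pi_d\ne\pi_{d+1}$. Wick's formula, applied to each core, gives
$$\mathbb E\prod_{i=1}^4T_{m^i}=\sum_\pi R^{-\operatorname{ch}(\pi)}\prod_{d=1}^D\mathbb 1\big[m^i_d=m^j_d\text{ for all }\{i,j\}\in\pi_d\big]. \tag{4}$$
Indeed, each core contributes $R^{-2}$ and the two boundary vectors together contribute $R^2$. The hidden indices between two cores contribute $R^2$ if their pairings agree and $R$ otherwise.

Let $Q$ be the set of all sites, and let $\sigma$ be an oriented set of $k$ disjoint links. For each index $m$ of the uncovered sites, let $T^m$ and $F^m$ be the corresponding $M^k\times M^k$ slices. We use (4) to compute $\mathbb E\|T^m\|_4^4$.

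An uncovered site contributes 1. A row site contributes $M^2$ for one pairing and $M$ for the other two. A column site does the same, with a different distinguished pairing. A link thus contributes at most $M^3$ if its two pairings agree and at most $M^4$ otherwise. Hence
$$\mathbb E\|T^m\|_4^4\le M^{3k}\sum_\pi(M/R)^{\operatorname{ch}(\pi)}=3M^{3k}(1+2M/R)^{D-1}. \tag{5}$$

*Correlation.* Draw $\sigma$, including its set of links, from any fixed distribution. Put
$$Z=\mathbb E_\sigma\Big[M^k\Big(\sum_m\|T^m\|_4^2\Big)^2\Big].$$
There are $M^{D-2k}$ indices $m$, so (5) and Cauchy–Schwarz give $\mathbb EZ\le3M^{2D}e^{2DM/R}$. Markov's inequality and (3) show that $Z/\|T\|^4\le\Gamma$ with probability at least $1-\delta$. This event does not depend on $F$.

Suppose that every slice $F^m$ has rank at most $M^kr(\sigma)$. Hölder's inequality for Schatten norms gives
$$|\langle T^m,F^m\rangle|\le\|T^m\|_4\,\big(M^kr(\sigma)\big)^{1/4}\,\|F^m\|_2.$$
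Summing over $m$ and applying Cauchy–Schwarz,
$$\frac{|\langle T,F\rangle|^2}{\|F\|^2}\le r(\sigma)^{1/2}M^{k/2}\sum_m\|T^m\|_4^2.$$
We average over $\sigma$ and apply Cauchy–Schwarz again. On the event above, this gives $\cos^4(T,F)\le\Gamma\,\mathbb E_\sigma r(\sigma)$.

For the first statement, fix $k=\lfloor D/2\rfloor$ disjoint links and an orientation. Every slice has rank at most $s$, so $r=sM^{-k}$.

For the second, mark links independently with probability $1/2$, keep the marked links whose neighbors are unmarked, and orient them uniformly. Each link is kept with probability at least $1/8$, independently within each residue class modulo 3. Lemma B.1 gives at most $s$ partitions $P_i$, each with a forest of at least $D^{1/\Delta}/4$ links. By Lemma B.2 we may take $r(\sigma)=\sum_i\rho(P_i,\sigma)$, and
$$\mathbb E_\sigma r(\sigma)\le s\,(1-1/32)^{D^{1/\Delta}/12}\le s\exp(-D^{1/\Delta}/384).\qquad∎$$

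### B.6 Lower Bounds for Independent Cores

We use two facts from [3, Chapter 2]. A function defined by a first-order formula over the reals is semialgebraic, and hence measurable. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. We also use a consequence of [5]: a nonzero real polynomial $g$ of degree at most $k$, with $k\ge1$, in Gaussian variables satisfies $\Pr(|g|\le\tau)\le C_g\tau^{1/k}$.

Put $h=R2^{R+1}+2$ and $Q=\{h+1,\dots,D-h\}$. Around a link $e=\{d,d+1\}$, form $H=ICJC'I'$ and $G=CJC'$ with
$$J=e,\qquad|I|=|I'|=2R,\qquad|C|=|C'|=2R(2^{R-1}-1).$$
Let $p_e$ be half the supremum of the yields of filters with these intervals. It is a semialgebraic function of the cores in $H$, with values in $[0,1]$. Whenever $p_e>0$, a filter of yield $p_e$ exists.

We claim that $p_e>0$ almost surely. Fix the cores outside $e$. Almost surely their intervals of length $2R$ are injective, so Lemma B.6 provides rank-one values $yz^{\mathsf T}$ on $C$ and $y'z'^{\mathsf T}$ on $C'$.

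The leading $2\times2$ minor of the bilinear form $z^{\mathsf T}A_d(\cdot)A_{d+1}(\cdot)y'$ is a polynomial in the two remaining cores. It is not the zero polynomial, because complex cores can realize any linear maps $z^{\mathsf T}A_d(\cdot)$ and $A_{d+1}(\cdot)y'$. It is therefore nonzero for almost all real cores. Lemma B.7 and Fubini's theorem prove the claim. Also $T\ne0$ almost surely.

*Proof of Theorem 3.3.* Each CPD term factors over the partition into singletons, for which the set of all links is a forest. Proposition B.4 gives
$$\cos^2(T,F)\le s\exp\Big(-c_h\sum_ep_e\Big).$$
Choose $\Omega(D)$ links with disjoint windows. Their yields are i.i.d. in $[0,1]$ with positive mean. By Hoeffding's inequality their sum is $\Omega(D)$ with probability $1-e^{-\Omega(D)}$. ∎

*Proof of Theorem 3.4, except for the upper bound for approximation.* The bounds on $S_\Delta(T,0)$ follow from (1), Lemma B.1 and the case $F=T$ of Proposition B.4.

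For approximation we need a tail bound on $p_e$. Write $\sum_{i\ge i_0}g_i\,p_e^i=0$, where the finitely many $g_i$ are polynomials in the cores and $g_{i_0}\ne0$. Since $0<p_e\le1$ almost surely,
$$|g_{i_0}|\le p_e\sum_{i>i_0}|g_i|.$$
If $p_e<\tau$, then either $|g_{i_0}|\le\tau^{1/2}$ or $\sum_{i>i_0}|g_i|\ge\tau^{-1/2}$. By [5] and Markov's inequality, there are $\alpha,C>0$ depending only on $M$ and $R$ such that
$$\Pr(p_e<\tau)\le C\tau^\alpha. \tag{6}$$

Fix an integer $\lambda\ge2+2/\alpha$, and put
$$L=\lfloor|Q|^{1/\lambda^\Delta}\rfloor,\qquad L_j=L^{\lambda^{\Delta-j}}\quad(0\le j\le\Delta).$$
The first $L_0$ sites of $Q$ form the interval of level zero. Divide each interval of level $j-1$ into children of length $L_j$.

Call an interval of level $j$ *good* if all its links have $p_e\ge L_j^{-2/\alpha}$ and, when $j<\Delta$, at least half of its children are good. By (6), the first requirement fails with probability at most $C/L$. By Markov's inequality, the second fails with at most twice the probability that a child is not good. So the interval of level zero is good with probability at least $1-2^{\Delta+1}C/L$, which tends to one.

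On this event, start from level zero and retain exactly $\lceil L_{j-1}/(2L_j)\rceil$ good children of each retained interval of level $j-1$. Let $X$ be the union of the retained intervals of level $\Delta$. All retained intervals of level $j$ contain the same number $w_j\ge L$ of sites of $X$, and $w_{j-1}/w_j\ge L_j^{\lambda-1}/2$.

Apply Lemma B.1 with these numbers, and consider one of the resulting partitions with its index $j$. A part $B$ with $1\le|B\cap X|<w_j$ meets a retained interval of level $j$ without containing it. Some link in that interval therefore joins $B$ to another part, and this link has yield at least $L_j^{-2/\alpha}$.

A loopless graph with $t$ non-isolated vertices contains a forest with at least $t/2$ edges. The partition thus has a forest of total yield at least
$$\tfrac14L_j^{\lambda-1-2/\alpha}\ge L/4.$$
Proposition B.4 gives $\cos^2(T,F)\le s\,e^{-c_hL/4}$. This proves the lower bound with $\theta_1=1/\lambda$. ∎

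### B.7 Upper Bound for Independent Gaussian Cores

*Proof of the remaining bound in Theorem 3.4.* Implied constants may depend on $M$, $R$ and $\Delta$. Let $A^\circ(v)$ be the matrix whose $(1,1)$ entry is the first coordinate of $v$ and whose other entries are zero.

*Weak sites.* Divide the sites into consecutive *slots* of length $4R+1$, ignoring any remainder. The cores of a slot have $q=(4R+1)MR^2$ entries. The *reference slot* consists of $2R$ copies of $A^\star$, then $A^\circ$, then $2R$ more copies of $A^\star$. It is injective, because both outer intervals are injective and $A^\circ\ne0$.

Call a slot $\eta$-*weak* if all its entries are within $\eta\le1$ of the reference. This has probability $\Omega(\eta^q)$.

Let $H$ be an $\eta$-weak slot with middle site $d$, and let $\Psi$ be the linear map $Y\mapsto\operatorname{tr}(YA_H)$ from matrices to tensors on $H$. For small $\eta$, injectivity of the reference slot shows that $\Psi$ has a left inverse $\Psi^+$ of norm $O(1)$. Let $\Psi'$ be the same map with $A_d$ replaced by $A_d-A^\circ$, and put
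$$O_d=\Psi'\Psi^+,\qquad\text{so that}\qquad\|O_d\|=O(\eta).$$
Since $O_d\Psi=\Psi'$, applying $O_d$ to the sites of $H$ replaces the core $A_d$ by $A_d-A^\circ$. Applying $I-O_d$ replaces it by $A^\circ$. Operators of different slots commute.

*Choice of sites.* Put
$$\theta_2=\frac{4q}{4q+1},\qquad L_j=D^{\theta_2^{\,j}},\qquad\eta_j=L_j^{-1/(2q)}.$$
For each $1\le j<\Delta$, divide the sites into stretches of length between $L_j$ and $3L_j$. A stretch contains $\Omega(L_j)$ slots whose index is congruent to $j$ modulo $\Delta$. The probability that none of them is $\eta_j$-weak is $\exp(-\Omega(L_j^{1/2}))$.

By a union bound, with probability tending to one we can choose one such weak slot in every stretch, for every $j$. Let $W_j$ be the set of middle sites chosen for $j$. All chosen slots are disjoint.

A *segment of level $j$* is a maximal interval avoiding $W_1\cup\dots\cup W_j$. Its length is $O(L_j)$, and the only segment of level zero is $\{1,\dots,D\}$. A *group* is a nonempty intersection of $W_j$ with a segment of level $j-1$. It has $O(L_{j-1}/L_j)=O(L_j^{1/(4q)})$ sites. For large $D$, every group $W$ therefore satisfies
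$$x_W:=|W|\max_{d\in W}\|O_d\|\le D^{-\gamma},\qquad\gamma=\theta_2^\Delta/(4q).$$

*Truncation.* Put $k=\lceil3/\gamma\rceil$ and define
$$\Pi_W=\sum_{J\subseteq W,\ |J|\le k}\ \prod_{d\in J}O_d\prod_{d\in W\setminus J}(I-O_d),\qquad F=\Big(\prod_W\Pi_W\Big)T.$$
Without the restriction on $|J|$, the sum would be the identity. Hence
$$\|I-\Pi_W\|\le e^{x_W}\sum_{i>k}\frac{x_W^i}{i!}\le e^2D^{-3}.$$
There are at most $D$ groups. So for large $D$,
$$\|T-F\|\le\big((1+e^2D^{-3})^D-1\big)\|T\|\le\|T\|/D.$$

*An SPN for $F$.* For a segment $I$ of level $\Delta-1$, put $\widetilde A_I=A_I$. Expanding in the standard basis computes each of its entries at depth one with at most $M^{|I|}$ product gates.

A segment of level $j-1$ has the form $I=I_0\,d_1\,I_1\cdots d_t\,I_t$, where the $d_i$ lie in $W_j$ and the $I_i$ are segments of level $j$. Define
$$\widetilde A_I=\sum_{J\subseteq\{d_1,\dots,d_t\},\ |J|\le k}\widetilde A_{I_0}B^J_{d_1}\widetilde A_{I_1}\cdots B^J_{d_t}\widetilde A_{I_t},$$
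where $B^J_d=A_d-A^\circ$ for $d\in J$ and $B^J_d=A^\circ$ otherwise. By the action of the operators $O_d$ on the cores, $F=a^{\mathsf T}\widetilde A_{\{1,\dots,D\}}b$.

Each factor $A^\circ$ fixes its two adjacent hidden indices. An entry of $\widetilde A_I$ is therefore a sum of at most $(D+1)^kR^{2k}$ products of linear forms and entries of the $\widetilde A_{I_i}$. Each level thus adds at most one to the depth and $D^{O(1)}$ to the size. The resulting SPN has depth at most $\Delta$ and size
$$D^{O(1)}M^{O(L_{\Delta-1})}=\exp\big(O(D^{\theta_2^{\Delta-1}})\big).\qquad∎$$
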